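# Exact Isoline Tracking from Almost Every Pose in Unknown Trap-free Fields via High-Gain PI-like Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Dubins robot that must follow an isoline of an unknown static field using only the concentration and its rate. Dong and You proved that their PI-like controller is locally stable in circular fields. In general fields with gradient bounded away from zero, they proved that its proportional part leaves an error $O(1/k_p)$ if the initial heading lies in a sector. We prove three non-local results, with a sufficiently large proportional gain $k_p$. In circular fields, the same controller converges exponentially from almost every initial state if $k_i/k_p^2$ is small. In their general fields, under the same condition, it attains an error $O(1/k_i)$ from every initial state, which can be made $O(k_p^{-2})$. Our main result changes only the integrator and removes the error altogether, with a turn rate that is Lipschitz in time. It covers $C^4$ fields with bounded derivatives and finitely many nondegenerate critical points in the operating region, off the isoline, with the gradient bounded below away from them. For suitable parameters, the error vanishes exponentially from almost every pose in that region if and only if the region has no *trap*, that is, no local maximum below the desired level and no local minimum above it.

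## I. Introduction

A mobile sensor can map the boundary of a polluted area by following a level curve of the concentration. If the gradient is measured, or estimated by a team of robots [1], this is a path following problem. A single robot with a pointwise sensor and no position measurement needs a gradient-free method.

Two families of such methods are closest to this work. The first uses sliding modes [2]–[5]. The relay law of Matveev et al. [2], [3] achieves exact tracking with a discontinuous turn rate, in an operating zone free of critical points. The second family uses continuous feedback. Baronov and Baillieul [6] obtained local convergence of a PD law in radial harmonic fields. Dong and You [7] introduced a PI-like law, which was developed further in [8], [9].

Three questions remain after [7], [8]. Does the PI-like law converge non-locally when the integrator is active? Can a law of this form track a non-circular isoline exactly? What happens when the operating region contains saddles and peaks?

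We answer these questions for large proportional gains.

1. In circular fields, the law of [7] converges exponentially from almost every state if $k_i/k_p^2$ is small (Proposition 1).
2. In the general fields of [7], the restrictions on the initial heading and to $k_i=0$ can both be dropped. For small $k_i/k_p^2$, the error is at most $3v\gamma_3/(\gamma_1k_i)$ (Proposition 2).
3. With a modified integrator, tracking is exact in the smooth fields of Assumption 1, which may have critical points. It succeeds from almost every pose in the operating region exactly when there is no trap, and from every pose when there is no critical point (Proposition 3).

Section II states the problem and Section III presents the controllers. Sections IV and V treat circular and general fields. Section VI gives an example.

## II. Problem Formulation

Let $F:\mathbb R^2\to\mathbb R$ be an unknown continuous field, and let $\mathcal L=\{p:F(p)=s_d\}$ be a nonempty isoline. The robot obeys
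$$\dot p=vh,\qquad \dot\theta=\omega,\qquad h=(\cos\theta,\sin\theta)^\top,\tag{1}$$
with constant speed $v>0$. We call $(p,\theta)$ its *pose*. The controller receives $\varepsilon=F(p)-s_d$ and $\dot\varepsilon$, and the objective is $\varepsilon(t)\to0$. As in [7], the measurements are noise-free and no limit on $\omega$ is prescribed.

Two classes of fields appear in [7]. After taking logarithms and placing the source at the origin, a *circular field* is
$$F(p)=s_d-\alpha(r-r_d),\qquad r=\|p\|.\tag{2}$$
The second class consists of $C^2$ fields with
$$0<\gamma_1\le\|\nabla F\|\le\gamma_2,\qquad\|\nabla^2F\|\le\gamma_3.\tag{3}$$
Condition (3) excludes every peak and saddle. Our main result uses the following assumption instead.

**Assumption 1.** There is an open interval $J\ni s_d$, possibly $J=\mathbb R$, such that the following hold on $\mathcal D=F^{-1}(J)$.

- $F$ is $C^4$, and its derivatives of orders one to four are bounded.
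- $F$ has finitely many critical points $p_1,\dots,p_n$, $n\ge0$. They are nondegenerate and do not lie on $\mathcal L$.
- $\|\nabla F\|$ is bounded away from zero outside each neighborhood of $\{p_1,\dots,p_n\}$.

We call $p_j$ a *trap* if it is a local maximum with $F(p_j)<s_d$ or a local minimum with $F(p_j)>s_d$.

"Null" and "almost every" refer to Lebesgue measure. For a signal $x$ we write $[x]=\limsup_{t\to\infty}|x(t)|$.

## III. Controller Design

### A. Two PI-like controllers

For $c_1,c_2>0$, let $\chi(\varepsilon)=c_1\tanh(\varepsilon/c_2)$. Both controllers have the form
$$\omega=k_pe+k_i\sigma,\qquad e=\dot\varepsilon+\chi(\varepsilon).\tag{4}$$
The controller of [7] uses the integrator
$$\dot\sigma=e.\tag{5}$$
Under (5), a motion with $\varepsilon\equiv0$ has constant $\omega$, so it follows a circle or a line. To follow other isolines, we replace (5) by
$$T\dot\sigma=-\sigma+u,\qquad\sigma(0)=0,\qquad
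u=\begin{cases}\operatorname{sgn}e,&|\varepsilon|<c_3,\\0,&|\varepsilon|>c_3,\end{cases}\tag{6}$$
where $T,c_3>0$. If $|\varepsilon|=c_3$, or if $|\varepsilon|<c_3$ and $e=0$, any $u\in[-1,1]$ is allowed. This is an upper semicontinuous differential inclusion with compact convex values, so solutions exist locally [10]. Our results hold for all of them. Note that $|\sigma|\le1$, and that $\omega$ is continuous in time.

### B. Comparison with the existing methods

For $k_i=0$, non-local convergence in circular fields is treated in [8, Proposition 3], with a nonzero offset. For $k_i>0$, the results of [7], [8] come from linearization, and [8] explicitly leaves the non-local problem aside. In general fields, both papers take $k_i=0$, restrict the initial heading, and obtain a positive error bound. The exact result [3, Theorem 4.1] needs a discontinuous turn rate and a zone without critical points. On the other hand, it respects a prescribed turn-rate limit and allows time-varying fields, which we do not address.

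We borrow several ideas.

- The sign of an error like $e$ is the relay of [2]. As reported in [7], it has been passed through a first-order filter in implementations, without a convergence proof.
- The term $k_i|e|-fe$ in our last Lyapunov function comes from the integral-of-sign method of Xian et al. [11].
- For a related law in linear fields, Matveev, Hoy and Savkin [12, Section 3] showed that the heading locks when the requested rate is feasible, and that the robot otherwise spirals along the gradient. Lemma 2 and inequalities (14), (16) extend this picture.
- Almost sure avoidance of saddles is familiar from gradient descent [13].

### C. The closed-loop equations

Write $k=k_p$, $\mu=k_i/k_p$, $c=c_1/c_2$ and $\tau=(-\sin\theta,\cos\theta)^\top$. Define
$$a=\dot\varepsilon=v\nabla F^\top h,\quad b=v\nabla F^\top\tau,\quad g=v\|\nabla F\|,\quad m=\chi(\varepsilon)+\mu\sigma.$$
Then $a^2+b^2=g^2$, $\omega=k(a+m)$, and
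$$\dot a=\omega b+d_1,\qquad\dot b=-\omega a+d_2,\tag{7}$$
where $d_1=v^2h^\top\nabla^2Fh$ and $d_2=v^2\tau^\top\nabla^2Fh$.

Where (3) holds, put $g_1=v\gamma_1$, $g_2=v\gamma_2$ and $\Omega=v\gamma_3/\gamma_1$. Let $\vartheta(t)$ be a continuous argument of $-\nabla F(p(t))$, so that $|\dot\vartheta|\le\Omega$. With $\phi=\theta-\vartheta$ and $z=m-\dot\vartheta/k$, we have $a=-g\cos\phi$, $b=g\sin\phi$, and
$$\dot\phi=k(z-g\cos\phi),\qquad\frac{d}{dt}\Big(\varepsilon-\frac\phi k\Big)=-z.\tag{8}$$

**Lemma 1.** Let $\Phi$ be continuous, odd and strictly increasing, and let $\frac d{dt}(x-w)=-\Phi(x)+d$. If $[w]<\infty$ and $[d]<\sup\Phi$, then $[x]\le\Phi^{-1}([d])+2[w]$.

*Proof.* Fix $\eta>0$ and let $t$ be large. If $|x-w|\ge\Phi^{-1}([d])+[w]+2\eta$, then $x$ has the sign of $x-w$ and $|x|\ge\Phi^{-1}([d])+\eta$. Hence $|x-w|$ decreases at a rate bounded away from zero. Thus $[x-w]\le\Phi^{-1}([d])+[w]$. ∎

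**Lemma 2.** Suppose that $g\ge g_1$ and $\sup|z|<g_1$ on $[t_0,t_1)$. Then $|\phi(t)-\phi(t_0)|\le2\pi$ there. If $t_1=\infty$, there is $\phi_\infty\in\pi/2+\pi\mathbb Z$ such that $\psi=\phi-\phi_\infty$ satisfies
$$[\psi]\le\arcsin([z]/g_1)\le\pi[z]/(2g_1).$$

*Proof.* By (8), $\phi$ cannot cross an even multiple of $\pi$ upward or an odd multiple downward. This gives the first claim.

Take $\beta\in(\arcsin([z]/g_1),\pi/2)$. For large $t$, on each component of $\{|\cos\phi|\ge\sin\beta\}$, the derivative $\dot\phi$ has a fixed sign and is bounded away from zero. So $\phi$ leaves such a component in finite time and never returns. Only finitely many components are accessible. Hence $\phi$ eventually stays within $\beta$ of one point of $\pi/2+\pi\mathbb Z$, and this point does not depend on $\beta$. ∎

## IV. Isoline Tracking in Circular Fields

For the controller (4), (5), the relevant small parameter is
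$$\nu=\frac{1+\mu}{k}=\frac1{k_p}+\frac{k_i}{k_p^2}.$$

**Proposition 1.** Consider the field (2) with $\underline\alpha\le\alpha\le\overline\alpha$ and $r_d\ge\underline r>0$, and let $c_1<v\underline\alpha$. There is $\nu_*>0$, depending only on $v,c_1,c_2,\underline\alpha,\overline\alpha,\underline r$, with the following property. If $k_i>0$ and $\nu\le\nu_*$, then for every $\sigma(0)\in\mathbb R$ and almost every initial pose, the solution of (1), (4), (5) avoids the source and
$$(r,\ \phi\bmod2\pi,\ \sigma)\to\big(r_d,\ -\pi/2,\ -v/(k_ir_d)\big)$$
exponentially.

The main obstacle is windup: a large $|\sigma|$ makes the robot spin in small circles. The next lemma handles this in general fields.

**Lemma 3.** Let $\Delta\in(0,\infty]$, let (3) hold on $\{F\le s_d+\Delta\}$, and let $c_1<g_1$. There are $\nu_*,C>0$, depending only on $v,c_1,c_2,\gamma_1,\gamma_2,\gamma_3,\Delta$, with the following property. If $k_i>0$ and $\nu\le\nu_*$, each solution of (1), (4), (5) on $[0,\infty)$ satisfies (i) or (ii).

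(i) Eventually $\varepsilon<\Delta$ and Lemma 2 applies. For every constant $\omega_c$ with $|\omega_c|\le\Omega$, and $D=[\dot\vartheta-\omega_c]$,
$$\Big[\sigma-\frac{\omega_c}{k_i}\Big]\le\frac{3D}{2k_i},\qquad[\varepsilon]\le\frac{3D}{k_i},\qquad[\varepsilon]+[\psi]\le\frac{CD}{k}.\tag{9}$$

(ii) $\Delta<\infty$, and eventually $\varepsilon>\Delta/4$.

*Proof.* Constants depend only on the listed quantities, and $\nu$ is taken small. If $\Delta<\infty$, let $m_0=\chi(3\Delta/4)-\chi(\Delta/2)\in(0,c_1)$. If $\Delta=\infty$, let $m_0=c_1$.

*Step 1: Capture.* Suppose that at some time $t_0$,
$$|m|\le m_0\quad\text{and}\quad\varepsilon\le\Delta/2.\tag{10}$$
Let $[t_0,t_1)$ be the maximal interval on which $\varepsilon<\Delta$ and $|z|<(c_1+g_1)/2$. By Lemma 2, $\psi_0=\phi-\phi(t_0)$ satisfies $|\psi_0|\le2\pi$ there.

Let $q=\chi'(\varepsilon)+\mu>0$. Then $\dot m=qa+\mu\chi$ and $q/k\le C\nu$. Also $|\dot q|\le2g_2q/c_2$, because $|\chi''|\le2\chi'/c_2$. By (8), $\xi=m-q\psi_0/k$ satisfies
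$$\dot\xi=q(w-\xi),\qquad w=\frac{\mu\chi}{q}+\frac{\dot\vartheta-q\psi_0-\dot q\psi_0/q}{k}.$$
Since $|w|\le c_1+C\nu$ and $|\xi(t_0)|\le c_1$, we get $|\xi|\le c_1+C\nu$. Hence $|z|\le c_1+C\nu$.

If $\Delta<\infty$, consider also $\xi_1=\mu(\sigma-\psi_0/k)$. We have
$$\dot\sigma=-\mu\sigma+(\dot\phi+\dot\vartheta)/k,\tag{11}$$
so $\dot\xi_1=\mu(-\xi_1+O(\nu))$. By (10), $\xi_1(t_0)\ge-\chi(3\Delta/4)$. It follows that $z\ge\chi(\varepsilon)-\chi(3\Delta/4)-C\nu$, which is positive when $\varepsilon\ge7\Delta/8$. Then (8) gives $\varepsilon\le7\Delta/8+4\pi/k$.

Both inequalities defining $t_1$ thus hold with a margin, so $t_1=\infty$.

*Step 2: Capture implies (i).* Let $\tilde\sigma=\sigma-\omega_c/k_i$ and $S=[\tilde\sigma]$. By (11) and (5),
$$\frac d{dt}\Big(\tilde\sigma-\frac\psi k\Big)=-\mu\tilde\sigma+\frac{\dot\vartheta-\omega_c}k,\qquad\frac d{dt}(\varepsilon-\tilde\sigma)=-\chi(\varepsilon).$$
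Moreover, $z=\chi(\varepsilon)+\mu\tilde\sigma-(\dot\vartheta-\omega_c)/k$. Lemmas 1 and 2 give
$$S\le\frac D{k_i}+\frac{2[\psi]}k,\qquad[\varepsilon]\le2S,\qquad[\psi]\le\frac\pi{2g_1}\Big(c[\varepsilon]+\mu S+\frac Dk\Big).\tag{12}$$
Here $S$ is finite because $[\psi]\le\pi/2$. Since $k^{-2}\le\nu/k_i$, we obtain $S\le(1+C\nu)D/k_i+C\nu S$. This proves the first two bounds in (9).

Consequently $[z-\chi(\varepsilon)]\le5D/(2k)$, where $D\le2\Omega$. Lemma 1 applied to (8) gives $[\varepsilon]\le CD/k+2[\psi]/k$. Together with the last inequality in (12), this proves the third bound.

*Step 3: Unwinding.* Consider a time interval on which $\varepsilon\le\Delta$ and $|m|\ge m_0$. Define
$$W=\varepsilon+\frac b{km}-\lambda\frac{ab}{km^2},\qquad\lambda=\frac1{2(1+g_2/m_0)^2}.\tag{13}$$
Then $|W-\varepsilon|\le C/k$. From (7) and $|\dot m|\le C(1+\mu)$,
$$m\dot W=-a^2-\lambda(1+a/m)(b^2-a^2)+O(\nu).$$
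Using $|a/m|b^2\le b^2/2+a^2b^2/(2m^2)$, we find
$$-(1+a/m)(b^2-a^2)\le-b^2/2+(1+g_2/m_0)^2a^2.$$
Therefore
$$m\dot W\le-a^2/2-\lambda b^2/2+C\nu\le-\lambda g_1^2/4.\tag{14}$$
In particular, $\operatorname{sgn}(m)\varepsilon$ increases by at most $C/k$ over any subinterval.

The interval cannot be unbounded. Otherwise $\int dt/|m|=\infty$, because $|m|$ grows at most linearly, and (14) forces $\operatorname{sgn}(m)\varepsilon\to-\infty$. Since $\sigma=\varepsilon+\int\chi(\varepsilon)dt+\text{const}$, we would get $|m|=\operatorname{sgn}(m)(\chi+\mu\sigma)\to-\infty$, which is absurd.

*Step 4: No capture implies (ii).* Suppose that (10) never holds, so that $|m|>m_0$ whenever $\varepsilon\le\Delta/2$. Step 3 excludes $\Delta=\infty$.

Let $\varepsilon(t_2)\le\Delta/4$. If $m(t_2)>0$, Step 3 keeps $\varepsilon<\Delta/2$ on the unbounded interval $[t_2,\infty)$, which is impossible. So $m(t_2)<0$, and Step 3 applied backward gives $\varepsilon<\Delta/2$ on $[0,t_2]$. Again by Step 3, this cannot happen for arbitrarily large $t_2$. ∎

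**Remark 1.** During windup, the guaranteed drift in (14) can decay like $1/t$. Recovery follows because its integral diverges. No uniform bound on the recovery time is claimed.

*Proof of Proposition 1.* Apply Lemma 3 with $\Delta=\underline\alpha\,\underline r/2$, $\gamma_1=\underline\alpha$, $\gamma_2=\overline\alpha$ and $\gamma_3=2\overline\alpha/\underline r$. Off the source, the closed loop in $(p,\theta,\sigma)$ is smooth and has divergence $kb$.

*Step 1: Hitting the source is exceptional.* Fix a bounded set of initial states and a finite horizon. On this horizon $\sigma$ is bounded, and the Jacobian determinant of the flow is bounded below. A solution that hits the source is within $v\delta$ of it at one of $O(1/\delta)$ earlier times $j\delta$, $j\in\mathbb N$. The corresponding initial states have measure $O(\delta^{-1}\delta^2)$. Letting $\delta\to0$ shows that they form a null set.

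*Step 2: Case (ii) is exceptional.* Let $\mathcal E$ be the set of states whose solutions avoid the source and have $\varepsilon>\Delta/4$ for all $t\ge0$. It suffices to prove that $\mathcal E$ is null, since each solution in case (ii) is in $\mathcal E$ at some integer time.

Along a solution in $\mathcal E$ we have $r<r_d$, and $\zeta=\sigma-\varepsilon$ satisfies $\dot\zeta=\chi(\varepsilon)\in[\chi(\Delta/4),c_1]$. So $m$ and $\omega$ are eventually positive and of exact order $t$. We claim that
$$\int_0^tkb\,dt'\to+\infty.\tag{15}$$

Let $x=p^\top h$, $y=p^\top\tau$ and $R=v/\omega$. For the field (2), $d_1=-\alpha v^2y^2/r^3$. By (7),
$$kb=\frac d{dt}\ln\frac{a+m}m+\frac{a\dot m}{m(a+m)}+k\alpha v\frac{y^2R}{r^3}.$$
The first two terms have bounded integrals over large times.

To estimate the third, use $\theta$ as the independent variable. Then $y_\theta=-x$ and $y_{\theta\theta}+y=-R$. Consider a late turn $[\theta_0,\theta_0+2\pi]$. Its duration tends to zero, and $a,\dot m$ are bounded, so $R_{\max}\le2R_{\min}$ on it. Multiplying the equation for $y$ by $1-\cos(\theta-\theta_0)$ and integrating gives
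$$\int y\,d\theta=-\int R\,\big(1-\cos(\theta-\theta_0)\big)d\theta\le-2\pi R_{\min}.$$
Hence $R_{\max}\le C\|y\|_2$, where the norm is taken over the turn.

By variation of constants, $y$ differs by at most $2\pi R_{\max}$ from a sinusoid of amplitude $r(\theta_0)$. So $r(\theta_0)\le C\|y\|_2$. The turn has length at most $2\pi R_{\max}$, which gives $\max r\le C\|y\|_2$. Thus $\int y^2r^{-2}d\theta\ge C^{-2}$, with $C$ absolute. Since $r<r_d$, there are constants $C',C''>0$ such that on every late turn
$$\int\frac{y^2R}{r^3}dt=\frac1v\int\frac{y^2R^2}{r^3}d\theta\ge C'R_{\min}^2\ge C''\int R\,dt.$$
As $R$ is of order $1/t$, summing over the turns proves (15).

Now use the coordinates $(p,\theta,\zeta)$, which preserve volume, and divide the vector field by $\chi(\varepsilon)$. The new flow increases $\zeta$ at unit rate. In terms of the original time, its Jacobian determinant is
$$\frac{\chi(\varepsilon(0))}{\chi(\varepsilon(t))}\exp\int_0^tkb\,dt',$$
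which tends to infinity at every point of $\mathcal E$. Yet at time $L$ the new flow maps $\mathcal E\cap\{j\le\zeta\le j+1\}$ injectively into $\{r<r_d,\ j+L\le\zeta\le j+L+1\}$. The volume of this set is finite and independent of $L$. By Fatou's lemma, $\mathcal E$ is null.

*Step 3: Convergence in case (i).* Here $\vartheta$ is the polar angle, so $\dot\vartheta=(v/r)\sin\phi$. Take $\omega_c=(v/r_d)\sin\phi_\infty$. Since eventually $r\ge\underline r/2$, we have $D\le C([\varepsilon]+[\psi])$. Then (9) gives $D\le CD/k$, so $D=0$ for small $\nu$. By (9) again, $(r,\phi,\sigma)\to(r_d,\phi_\infty,\omega_c/k_i)$.

The closed loop in these variables is
$$\dot r=v\cos\phi,\qquad\dot\phi=ke+k_i\sigma-(v/r)\sin\phi,\qquad\dot\sigma=e.$$
With $g=v\alpha$, its characteristic polynomial at the limit is
$$s(s^2+v^2/r_d^2)-g\sin\phi_\infty\,(ks+k_i)(s+c).$$
If $\sin\phi_\infty=1$, there is a positive root. By the center-stable manifold theorem [14], the points converging to an equilibrium of a smooth flow with such an eigenvalue form a null set. If $\sin\phi_\infty=-1$, the polynomial is Hurwitz provided that $k(gkc+gk_i+v^2/r_d^2)>k_ic$. This holds when $\nu\le v\underline\alpha$, and the convergence is then exponential.

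The states for which the conclusion fails therefore form a flow-invariant null set. The flow is transversal to each slice $\{\sigma=\sigma_0\}$, except at the null set of poses with $e=0$. A subset of positive measure in the slice would thus sweep out positive volume. Hence the exceptional set is null in every slice. ∎

## V. Isoline Tracking in Scalar Fields

### A. The original controller from every initial state

**Proposition 2.** Let (3) hold on $\mathbb R^2$, let $c_1<v\gamma_1$, and consider (1), (4), (5).

(a) If $k_i=0$ and $k_p>\Omega/\min\{c_1,v\gamma_1-c_1\}$, then for every initial pose
$$\limsup_{t\to\infty}|\varepsilon(t)|\le c_2\tanh^{-1}\Big(\frac{v\gamma_3}{k_pc_1\gamma_1}\Big)+\frac\pi{k_p}.$$

(b) There are $\nu_*,C>0$, depending only on $v,c_1,c_2,\gamma_1,\gamma_2,\gamma_3$, such that if $k_i>0$ and $\nu\le\nu_*$, then for every initial pose and every $\sigma(0)$
$$\limsup_{t\to\infty}|\varepsilon(t)|\le\min\Big\{\frac{3v\gamma_3}{\gamma_1k_i},\ \frac C{k_p}\Big\}.$$

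*Proof.* Solutions exist for all time because $e$ is bounded. In (a), $z=\chi(\varepsilon)-\dot\vartheta/k$, so $\sup|z|\le c_1+\Omega/k<g_1$. Lemma 2 gives $[\psi]\le\pi/2$, and Lemma 1 applied to (8) gives the bound. Part (b) is Lemma 3 with $\Delta=\infty$ and $\omega_c=0$. ∎

**Remark 2.** For $k_p\ge2/\nu_*$, the choice $k_i=\nu_*k_p^2/2$ is admissible. It gives an error $O(k_p^{-2})$, compared with $O(k_p^{-1})$ in [7], [8].

### B. Exact tracking in the presence of critical points

Let $\kappa$ be the signed curvature of $\mathcal L$, and let $\kappa'$ be its derivative with respect to arc length. Under Assumption 1, the following number is finite:
$$k_i^*=\sup_{\mathcal L}\big(v|\kappa|+Tv^2|\kappa'|\big).$$

**Proposition 3.** Let Assumption 1 hold. Let $J_0\subset J$ be an interval, closed in $\mathbb R$, whose interior contains $s_d$ and all $F(p_j)$. Take any $c_1,c_2,T>0$ and any $k_i>k_i^*$. Take $c_3>0$ such that $[s_d-c_3,s_d+c_3]$ lies in the interior of $J_0$ and contains no $F(p_j)$.

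There is $k_*$ such that, for $k_p\ge k_*$, the solutions of (1), (4), (6) with $F(p(0))\in J_0$ have the following properties.

(a) Each exists for all $t\ge0$, and its turn rate is bounded and Lipschitz in time.

(b) Either $\varepsilon$ and $\dot\varepsilon$ tend to zero exponentially, or the robot eventually remains in a small disc around some $p_j$, away from $\mathcal L$. In particular, if $n=0$, tracking is exact from every initial pose.

(c) The first alternative holds for almost every initial pose if and only if no $p_j$ is a trap.

If $J=\mathbb R$, one may take $J_0=\mathbb R$, and a single gain serves the whole plane. The proof rests on the following descent inequality, which needs no lower bound on the gradient and no condition on the heading.

**Lemma 4.** Consider (1), (4), (6) in a region where $g\le g_2$ and $\nabla^2F$ is bounded. Let
$$V=X(\varepsilon)+\frac{b-\lambda\chi(\varepsilon)ab}k,\qquad X(\varepsilon)=\int_0^\varepsilon\chi,\qquad\lambda=\frac1{2(g_2+c_1)^2}.$$
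With $C$ independent of $k$,
$$|V-X(\varepsilon)|\le\frac Ck,\qquad\dot V\le-\frac\lambda2\chi(\varepsilon)^2g^2+\frac Ck.\tag{16}$$

*Proof.* The first bound is immediate. Since $|\sigma|\le1$, we have $\omega/k=a+\chi+O(1/k)$. By (7),
$$\dot V=-a^2-\lambda\chi(a+\chi)(b^2-a^2)+O(1/k).$$
The inequality $|\chi a|b^2\le(\chi^2+a^2)b^2/2$ gives
$$-\chi(a+\chi)(b^2-a^2)\le-\chi^2b^2/2+(g_2+c_1)^2a^2.$$
Thus $\dot V\le-a^2/2-\lambda\chi^2b^2/2+C/k$. Finally, $\lambda\chi^2\le1$ and $a^2+b^2=g^2$. ∎

*Proof of Proposition 3.* Constants may depend on $F$ and the fixed parameters, including $k_i$, but not on $k$ or the solution. We increase $k_*$ finitely many times. On $\{|\varepsilon|\le c_3\}$, condition (3) holds for some $\gamma_1,\gamma_2,\gamma_3$. Fix $\delta\in(0,c_3)$ with $\chi(\delta)\le g_1/2$.

*Step 1: Barriers.* Let $I\subset J$ be a compact interval of positive length that contains neither $s_d$ nor a critical value. For large $k$, the value $F(p(t))$ cannot cross $I$ in the direction away from $s_d$. Indeed, (16) gives $\dot V<0$ on $F^{-1}(I)$, whereas a crossing would increase $V$ by a fixed amount minus $O(1/k)$.

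Place such a barrier just beyond each finite endpoint of $J_0$. Solutions then stay in a closed subset of $\mathcal D$, where $e$ and $\omega$ are bounded. By (6) and (7), $\dot\omega$ is bounded as well. This proves (a).

Place further barriers on $\delta/2\le|\varepsilon|\le\delta$ and on $c_3\le|\varepsilon|\le c_3'$, where $c_3'$ is slightly larger than $c_3$. Choose disjoint closed discs $B_j\subset F^{-1}(J_0)$ of radius $\rho$ around the $p_j$, on which $|\varepsilon|>c_3'$ and $g\le|\chi|/2$. The radius is independent of $k$ and small enough for Step 3. A solution that has met $\{|\varepsilon|\le c_3\}$ cannot later enter a disc. Hence $\sigma\equiv0$ up to and during any visit to a disc.

*Step 2: Each solution ends in $\{|\varepsilon|<\delta\}$ or in one disc.* By (16), crossing an annulus $\rho/2\le\|p-p_j\|\le\rho$ lowers $V$ by at least some $\ell>0$ independent of $k$. Let $B_j'$ be the concentric closed discs of radius $\rho'<\rho/2$. The oscillation of $V$ over the poses in any $B_j'$ is at most $\ell'=C(\rho'+1/k)$. Choose $\rho'$, and then $k_*$, so that $(n+1)\ell'<\ell$.

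Let $Z=\{|\varepsilon|\le\delta/2\}\cup\bigcup_jB_j'$. For large $k$, $\dot V$ is below a negative constant outside $Z$. Since $V$ is bounded below, the robot visits $Z$ at arbitrarily late times. If it meets $\{|\varepsilon|\le\delta/2\}$, Step 1 keeps it in $\{|\varepsilon|<\delta\}$.

Suppose it does not. Then it visits some $B_j'$ at arbitrarily late times. Over any compact time interval, $V$ increases by at most $n\ell'$. To see this, take the first inner disc that is met, skip to the last visit to that disc in the interval, and repeat. There are at most $n$ skips, each increases $V$ by at most $\ell'$, and $V$ decreases between them.

Now suppose the robot leaves $B_j'$, exits $B_j$, and returns to $B_j'$. From its last time in $B_j'$ before that exit until the return, $V$ changes by at most $-\ell+n\ell'<-\ell'$. This contradicts the bound on the oscillation. So the robot eventually stays in $B_j$.

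*Step 3: Motion in a disc.* In $B_j$ we have $\omega=ke$, and $e$ has the sign of $\chi_j=\chi(F(p_j)-s_d)$ and is bounded away from zero. With the total angle turned as the independent variable, $p$ has derivative $G(p,\theta)/k$, where
$$G(p,\theta)=\frac{vh}{|\chi(F(p)-s_d)+v\nabla F(p)^\top h|}.$$
Since $\nabla F(p_j)=0$ and $\int_0^{2\pi}hh^\top d\theta=\pi I$,
$$\int_0^{2\pi}G(p_j,\theta)\,d\theta=0,\qquad M:=\int_0^{2\pi}D_pG(p_j,\theta)\,d\theta=-\frac{\pi v^2\operatorname{sgn}\chi_j}{\chi_j^2}\nabla^2F(p_j).$$
The matrix $M$ is symmetric and nonsingular. It is negative definite exactly when $p_j$ is a trap. Below, $E$ denotes a matrix of norm $O(\rho+1/k)$, and $\beta>0$ depends only on $M$.

Suppose that $p_j$ is a trap. Start with $w=p-p_j$, where $\|w\|\le\rho/2$. The robot moves by $O(1/k)$ during one turn, so it stays in $B_j$. After the turn,
$$w_+=w+(M+E)w/k+O(k^{-2}).$$
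Hence $\|w_+\|\le(1-\beta/k)\|w\|+C/k^2\le\rho/2$. All these initial poses remain in $B_j$ forever, and they form a set of positive measure.

Suppose that $p_j$ is not a trap. Take two solutions with the same initial heading that stay in $B_j$ forever, and let $w$ be the difference of their positions after equal angles turned. The mean value theorem on the convex set $B_j$ gives $w_+=w+(M+E)w/k$ over each turn. For $Q(w)=w^\top Mw$,
$$Q(w_+)-Q(w)=\frac2k\Big(\|Mw\|^2+O(\rho+1/k)\|w\|^2\Big)\ge\frac\beta k|Q(w)|.$$
If $Q(w)>0$ initially, then $Q$ grows geometrically, which is impossible in $B_j$.

Fix an eigenvector of $M$ with a positive eigenvalue. For each heading, every line parallel to it therefore contains at most one position whose solution stays in $B_j$. By Fubini's theorem, the closed set of such poses is null. A solution that ends in $B_j$ has $\sigma\equiv0$, so it follows the smooth flow of $\omega=ke$ and lies in this null set at some integer time. The initial poses of these solutions thus form a null set.

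It remains to prove exponential convergence when eventually $|\varepsilon|<\delta$.

*Step 4: Alignment with the isoline.* Now $z=\chi(\varepsilon)+O(1/k)$, so $|z|\le3g_1/4$. Lemma 2 gives $[\psi]\le\pi/2$. Lemma 1 applied to (8) gives $[\varepsilon]=O(1/k)$, and Lemma 2 then gives $[\psi]=O(1/k)$. Hence, from some time on,
$$|\varepsilon|+|a|+|e|\le C/k,\qquad|\omega|\le C,\qquad|b|\ge3g_1/4.\tag{17}$$

On the poses with $|\varepsilon|\le c_3$ and $|b|\ge g_1/2$, define
$$\omega_*=-\frac{d_1+\chi'(\varepsilon)a}b,\qquad N=vh^\top\nabla_p\omega_*+\omega_*\partial_\theta\omega_*,$$
$$f=\omega_*+TN,\qquad\Lambda=1+T\partial_\theta\omega_*.$$
These functions do not depend on the gains. By Assumption 1, they are bounded and have bounded first derivatives.

Put $y=\omega-\omega_*$. Then $\dot\omega_*=N+y\,\partial_\theta\omega_*$ and $k_i\sigma=y+\omega_*-ke$. Equations (6) and (7) become
$$\dot e=by,\qquad T\dot y=(Tkb-\Lambda)y+ke+k_iu-f.\tag{18}$$

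The identity $\dot e=b(\omega-\omega_*)$ holds for any motion (1). A motion along $\mathcal L$ has $e\equiv0$, so its turn rate is $\omega_*$. At poses tangent to $\mathcal L$ we therefore have $|\omega_*|=v|\kappa|$ and $|N|=v^2|\kappa'|$, and hence $|f|\le k_i^*$.

A pose satisfying (17) is joined to a tangent pose by a path of length $O(1/k)$: follow the gradient line to $\mathcal L$, and then rotate. Thus $|f|\le k_i-\varrho$ for large $k$, where $\varrho=(k_i-k_i^*)/2$. Also, (17) gives $|\dot f|+|\dot b|\le C$.

*Step 5: Exact convergence.* Let $P=k_i|e|-fe$, so that $P\ge\varrho|e|$. We have $ue=|e|$, and $\dot e=0$ almost everywhere on $\{e=0\}$. Hence $\dot P=(k_iu-f)\dot e-\dot fe$ almost everywhere. Define
$$U_1=-\frac{Tb}2y^2+\frac k2e^2+P,\qquad U_2=T\Big(\frac k2e^2-ey\Big).$$
Substituting (18) gives
$$\dot U_1=-\big(Tkb^2-\Lambda b+T\dot b/2\big)y^2-\dot fe,$$
$$\dot U_2=-Tby^2+\Lambda ey-ke^2-P.$$
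Choose $\eta\ge1$, independent of $k$, such that $\eta\varrho\ge2|\dot f|$ under (17). Let $U=U_1+\eta U_2$. Since $b^2\ge g_1^2/4$, for large $k$ we obtain
$$\dot U\le-\tfrac12(y^2+ke^2+P)\le-\beta'|U|\tag{19}$$
with some $\beta'>0$.

The function $U$ need not be positive definite, because $b$ may have either sign. However, it is bounded along the solution. If it were ever negative, (19) would drive it to $-\infty$. So $U\ge0$ along the solution, and $U$ decays exponentially.

Integrating (19) gives $\varrho\int_t^\infty|e|\,dt'\le2U(t)$. Since $e$ is Lipschitz, with constant $L$ say, we have $e(t)^2\le2L\int_t^\infty|e|\,dt'$. Thus $e$ decays exponentially. Finally, $\dot\varepsilon=-\chi(\varepsilon)+e$, and $\varepsilon\chi(\varepsilon)\ge\varepsilon^2\chi(\delta)/\delta$ for $|\varepsilon|\le\delta$. Hence $\varepsilon$ and $\dot\varepsilon$ decay exponentially.

Together with Step 2 this proves (b), and Step 3 then gives (c). ∎

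**Remark 3.** The threshold $k_i^*$ is intrinsic to (6). Moving along $\mathcal L$ requires $k_i\sigma=\pm v\kappa$, according to the direction, and hence $k_iu=\pm v\kappa+Tv^2\kappa'$. Both directions are compatible with $|u|\le1$ only if $k_i\ge k_i^*$.

## VI. An Example

Consider two equal sources,
$$F(x,y)=\exp\big(-(x-1)^2-y^2\big)+\exp\big(-(x+1)^2-y^2\big).$$
The critical points satisfy $y=0$ and $x=\tanh2x$. They are a nondegenerate saddle at the origin and two nondegenerate maxima of equal height.

Take any $s_d\in(0,\max F)$ other than $F(0,0)$. For $0<s_0<\min\{s_d,F(0,0)\}$, Assumption 1 holds with $J=(s_0/2,\infty)$, and there is no trap. Proposition 3 with $J_0=[s_0,\infty)$ gives exact exponential tracking from almost every pose in $\{F\ge s_0\}$. This region contains the saddle and both peaks. It can be made to contain any bounded set by lowering $s_0$ and increasing $k_p$. The general-field theorems of [3], [7], [8] do not apply to such a region.

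## VII. Conclusion

When $1/k_p+k_i/k_p^2$ is small, the PI-like controller of Dong and You recovers from arbitrary windup. It converges almost globally in circular fields and has a global $O(1/k_i)$ error bound under (3). With the integrator (6) and suitable parameters, tracking is exact from almost every pose in the operating region for the fields of Assumption 1, and traps are the only obstruction. We have not computed the thresholds $\nu_*$ and $k_*$, and we do not claim non-local convergence for all gains satisfying the local condition of [7]. Measurement noise and prescribed turn-rate limits are not covered.

## References

[1] F. Zhang and N. E. Leonard, "Cooperative filters and control for cooperative exploration," *IEEE Trans. Autom. Control*, vol. 55, no. 3, pp. 650–663, 2010.

[2] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Method for tracking of environmental level sets by a unicycle-like vehicle," *Automatica*, vol. 48, no. 9, pp. 2252–2261, 2012.

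[3] A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov, and A. V. Savkin, "Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries," arXiv:1504.01977, 2015. Companion to *Automatica*, vol. 62, pp. 227–235, 2015.

[4] C. Mellucci, P. P. Menon, C. Edwards, and P. G. Challenor, "Environmental feature exploration with a single autonomous vehicle," *IEEE Trans. Control Syst. Technol.*, 2019.

[5] A. S. Matveev et al., "Nongradient-based tracking of environmental field isolines in a changing medium by Dubins-vehicle type robots," *IEEE Trans. Autom. Control*, pp. 952–967, 2024.

[6] D. Baronov and J. Baillieul, "Reactive exploration through following isolines in a potential field," *Amer. Control Conf.*, pp. 2141–2146, 2007.

[7] F. Dong and K. You, "Coordinate-free isoline tracking in unknown 2-D scalar fields," arXiv:2003.12684, 2020.

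[8] F. Dong and K. You, "The isoline tracking in unknown scalar fields with concentration feedback," arXiv:2007.07733, 2020.

[9] F. Dong, K. You, and X. Li, "Coordinate-free control for the isoline tracking of an unknown scalar field," *Syst. Control Lett.*, vol. 173, art. 105483, 2023.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1206–1211, 2004.

[12] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields," arXiv:1502.02224, 2015.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *Conf. Learning Theory*, 2016.

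[14] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987, Theorem III.7.
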